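# Stochastic Dual Optimistic Ascent (PI Control) Believes Its Luckiest Mini-Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact constraint values, dual optimistic ascent (PI control) has the same stable points as the Augmented Lagrangian method. We ask which problem it solves when its inequality constraints are estimated on mini-batches. The projection turns the optimistic term into a running maximum, which puts a linear penalty on every noisy constraint, active or not. The penalty weight is the optimism coefficient times the gap between the constraint's mean and its value on the most favorable mini-batch, however rare that batch is. On non-convex problems, we prove that every regular limit of the method is a KKT point of this penalized problem. On convex problems with additive noise, we prove almost sure convergence to its solutions. With one convex constraint and Gaussian noise, the method minimizes the constraint instead of the objective. Growing batches remove the bias on all strictly feasible convex problems if and only if they grow faster than $\log t$. Computing the optimistic difference on a common batch removes it at any batch size.

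## 1 Introduction

Constraints on neural networks are often enforced by gradient descent–ascent on a Lagrangian. A popular way to damp the resulting oscillations is to update the multipliers by optimistic ascent, also called PI control (Stooke et al., 2020; Sohrabi et al., 2024).

Ramirez and Lacoste-Julien (2025) explained why this works. For equality constraints, the method has the same primal iterates as descent–ascent on the Augmented Lagrangian (ALM). For inequality constraints the two methods project at different places, but under strict complementarity they have the same stable points.

That analysis uses exact constraint values, whereas training usually uses mini-batch estimates. The noise looks harmless, since it is unbiased and the optimistic term telescopes.

Consider, however, minimizing $x^2/2$ over $[-1,1]$ subject to $x-3\le0$, with the constraint observed as $x-3\pm1$. No observation ever reports a violation. Started from a zero multiplier, plain descent–ascent and the ALM converge to the solution $0$. Dual optimistic ascent with optimism coefficient $\omega\le1$ and vanishing step-sizes converges almost surely to $-\omega$.

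This paper identifies the problem that the method actually solves.

① The mean dynamics depend on the *smallest* value that a batch can report (Theorem 1).

② This adds an explicit penalty to the objective, which governs the possible limits on non-convex problems (Theorem 2) and the global limit on convex problems with additive noise (Theorem 3).

③ Under unbounded noise, the penalty overwhelms the objective (Theorem 4).

④ The batch-size threshold for removing the bias is exactly $\log t$ (Theorem 5). A small change to the update removes it without growing batches (Corollary 2).

**Scope.** We study the update of Ramirez and Lacoste-Julien, in which the projected multiplier is carried to the next step. We keep $\omega$ fixed and restrict the primal variables to a compact convex set. Controllers that store and clip a separate integrator, such as the implementation of Stooke et al. (2020), are different algorithms and are not covered.

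## 2 Background

### 2.1 Constrained Optimization with Sampled Constraints

Let $X\subset\mathbb R^d$ be compact and convex, with projection $\Pi_X$ and normal cone $N_X$. Let $f:\mathbb R^d\to\mathbb R$ and $G_1,\dots,G_N:\mathbb R^d\to\mathbb R^m$ be continuously differentiable. A mini-batch is a probability vector $Q$ on the $N$ data points, and it reports $g_Q=\sum_jQ_jG_j$. With $P$ the uniform vector and $g=g_P$, the problem is

$$\min_{x\in X}f(x)\quad\text{subject to}\quad g(x)\preceq0.\tag{CMP}$$

Write $\mathcal L(x,\lambda)=f(x)+\lambda^\top g(x)$, and let $\nabla g$ be the $m\times d$ Jacobian. For $\theta\succeq0$, the *penalized problem* is

$$\min_{x\in X}f(x)+\theta^\top g(x)\quad\text{subject to}\quad g(x)\preceq0.\tag{Pen}$$

It rewards slack in constraints that already hold.

**Definitions.** A pair $(x,\ell)\in X\times\mathbb R^m_+$ is a *KKT pair* of (Pen) if

$$g(x)\preceq0,\qquad \ell^\top g(x)=0,\qquad -\nabla_x\mathcal L(x,\theta+\ell)\in N_X(x).$$

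A point $x\in X$ is *regular* if $g(x)+\nabla g(x)(\bar x-x)\prec0$ for some $\bar x\in X$. At feasible points this is the Mangasarian–Fromovitz condition. A *convex Slater problem* has convex $f,g_1,\dots,g_m$ and a point $\bar x\in X$ with $g(\bar x)\prec0$.

### 2.2 Stochastic Dual Optimistic Ascent

Fix $\omega,\kappa,\gamma_0>0$ and $a\in(1/2,1]$. The primal and dual step-sizes are $\gamma_t=\gamma_0(t+1)^{-a}$ and $\eta_t=\kappa\gamma_t$. At step $t$, draw a batch $Q_t$ with mean $P$, independently of the history $\mathcal F_t$, and set $\hat g_t=g_{Q_t}(x_t)$. Starting from $x_0\in X$, $\lambda_0\succeq0$ and $\tilde g_{-1}=0$, iterate

$$\begin{aligned}
\tilde g_t&=\nu\tilde g_{t-1}+(1-\nu)\hat g_t,\\
\lambda_{t+1}&=\big[\lambda_t+\eta_t\hat g_t+\omega(\tilde g_t-\tilde g_{t-1})\big]_+,\\
x_{t+1}&=\Pi_X\big(x_t-\gamma_t[\nabla_x\mathcal L(x_t,\lambda_{t+1})+e_t]\big).
\end{aligned}\tag{S-OA}$$

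The choice $\nu=0$ is dual optimistic ascent. The choice $\nu\in(0,1)$ is the projected recursive form of the $\nu$PI update of Sohrabi et al. (2024).

We assume $\mathbb E[e_t\mid\mathcal F_t]=0$ and $\|e_t\|\le C(1+\|\lambda_{t+1}\|)$. This covers exact gradients and gradients computed on an independent batch.

**Literature gaps.** For equality constraints, Zhao (2026, Theorem 5) shows that optimism and augmentation remain interchangeable under shared noise. For inequalities, Centorrino et al. (2026) analyze a noise-free PI flow whose anti-windup rule yields the ALM.

The closest work is that of Liu et al. (2026) on the sampled ALM. They show that a KKT point remains an equilibrium of its mean dynamics exactly when the noise never crosses the kink of $[\,\cdot\,]_+$. They also exhibit a locally stable wrong equilibrium, and they restore convergence by estimating the constraints on a second time scale. Their bias is an expectation, and it vanishes with the variance. The bias found here is an extreme value, and it occurs even when the ALM is exact.

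Control engineers know that measurement noise can falsely reset the integrator of a saturated controller (Rundqwist, 1991), so that qualitative mechanism is not new. To our knowledge, the optimization problem it leads to has not been identified. Our proofs combine the ODE method (Kushner and Yin, 2003) with the reflection formulas of Lindley (1952) and Skorokhod (1961).

## 3 Stochastic Dual Optimistic Ascent Believes Its Luckiest Mini-Batch

### 3.1 The Projection Acts as a Ratchet

Set $z_t=\lambda_t-\omega\tilde g_{t-1}$. The dual update becomes

$$z_{t+1}=\max\{z_t+\eta_t\hat g_t,\ -\omega\tilde g_t\},\qquad \lambda_{t+1}=z_{t+1}+\omega\tilde g_t,\tag{1}$$

where maxima of vectors are taken coordinatewise. One favorable batch can raise $z$ by an amount of order one, but $z$ can fall by only $O(\eta_t)$ per step.

For $\nu=0$, compare this with the multiplier update of the ALM with penalty $\omega$:

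$$\begin{aligned}
\text{optimism:}\quad z_{t+1}&=z_t+\eta_t\hat g_t+[-z_t-(\omega+\eta_t)\hat g_t]_+,\\
\text{ALM:}\quad z_{t+1}&=z_t+\eta_t\hat g_t+\tfrac{\eta_t}{\omega}[-z_t-\omega\hat g_t]_+.
\end{aligned}$$

The corrections are nearly the same. The ALM averages its correction over many batches, while optimism applies it in full every time.

### 3.2 The Mean Dynamics

We treat three regimes. Each comes with a compact set $\mathcal Q$ of probability vectors.

- **(R1) Fixed batch size.** The $Q_t$ are i.i.d. with finite support $\mathcal Q$, and $\nu\in[0,1)$. Each batch may be drawn with or without replacement.
- **(R2) Growing batch size.** Here $\nu=0$, and $Q_t$ consists of a deterministic number $n_t$ of uniform draws with replacement, where $(\log t)/n_t\to r\in[0,\infty)$. If $r>0$, we require $a=1$. Set $\mathcal Q=\{Q:\mathrm{KL}(Q\|P)\le r\}$.
- **(R3) Paired differences.** The term $\tilde g_t-\tilde g_{t-1}$ in (S-OA) is replaced by $g_{Q_t}(x_t)-g_{Q_t}(x_{t-1})$, with $x_{-1}=x_0$. Set $\mathcal Q=\{P\}$. For the analysis, we redefine $\tilde g_t=g(x_t)$ for $t\ge-1$.

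**Definition 1 (Luckiest batch).** The *luckiest value* and the *gap* of constraint $i$ are

$$\underline g_i(x)=\min_{Q\in\mathcal Q}g_{Q,i}(x),\qquad b_i(x)=g_i(x)-\underline g_i(x)\ge0.$$

**Definition 2 (Mean trajectory).** A *mean trajectory* is a bounded Lipschitz map $(x,\ell):\mathbb R\to X\times\mathbb R^m_+$ that satisfies, almost everywhere,

$$\begin{aligned}
\dot x&\in-\nabla_x\mathcal L\big(x,\ \ell+\omega b(x)\big)-N_X(x),\\
\dot\ell&\in\kappa g(x)+\omega\tfrac{d}{d\tau}\underline g(x)-N_{\mathbb R^m_+}(\ell).
\end{aligned}\tag{MD}$$

Let $\tau_t=\sum_{k<t}\gamma_k$ and $k(\tau)=\max\{k:\tau_k\le\tau\}$. Put $\ell_t=z_t+\omega\underline g(x_t)$.

**Theorem 1 (Mean dynamics).** *In regimes (R1)–(R3), the following holds almost surely on the event $\sup_t\|\lambda_t\|<\infty$. Every sequence $t_n\to\infty$ has a subsequence along which the paths*

$$\tau\mapsto\big(x_{k(\tau_{t_n}+\tau)},\ \ell_{k(\tau_{t_n}+\tau)}\big)$$

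*converge pointwise on $\mathbb R$ to a mean trajectory.*

*Proof.* See Appendix B.2. ∎

When $b$ is constant, (MD) is the noise-free dual optimistic flow for the objective $f+\omega b^\top g$. In (R1), the probability of the luckiest batch plays no role, and neither does the smoothing parameter $\nu$.

## 4 Implications and Discussion

### 4.1 Characterizing the Possible Limits

The first consequence requires no convexity.

**Theorem 2 (Limits are KKT points of the penalized problem).** *In regimes (R1)–(R3), almost surely, if $x_t$ converges to a regular point $x_\infty$, then $x_\infty$ is a KKT point of (Pen) with $\theta=\omega b(x_\infty)$.*

*Proof.* See Appendix B.3. ∎

**Corollary 1 (Unreachable solutions).** *Let $(x^*,\lambda^*)$ be a KKT pair of (CMP), with $x^*$ interior to $X$ and $\nabla g(x^*)$ of full row rank. Then $\Pr(x_t\to x^*)=0$ unless*

$$\lambda^*\succeq\omega\,b(x^*).\tag{2}$$

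*Proof.* Choose $v$ with $\nabla g(x^*)v=-\mathbf 1$. Taking $\bar x=x^*+\epsilon v$ for small $\epsilon>0$ shows that $x^*$ is regular. If the probability is positive, Theorem 2 gives $\ell\succeq0$ with $\nabla g(x^*)^\top(\ell+\omega b(x^*)-\lambda^*)=0$. Hence $\lambda^*=\ell+\omega b(x^*)$. ∎

In (R1), a single inactive constraint whose value at $x^*$ varies across batches violates (2) for every $\omega>0$. With exact values, a large enough $\omega$ makes any non-degenerate local solution stable (Ramirez and Lacoste-Julien, 2025, Theorem 3). With sampled values, (2) bounds $\omega$ from above, and the bound can be zero.

### 4.2 Convergence Results

**Convex problems.** The gap is constant when the noise is additive, meaning that each $G_j-g$ is constant. For arbitrary samples, it is zero in (R3), and in (R2) with $r=0$.

**Theorem 3 (Global convergence).** *Consider a convex Slater problem in one of the regimes (R1)–(R3), and suppose that $b$ is constant on $X$. Almost surely, $(x_t,\ell_t)$ is bounded and all its limit points are KKT pairs of (Pen) with $\theta=\omega b$. In particular, the distance from $x_t$ to the solution set of (Pen) tends to zero.*

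*Proof.* See Appendix B.3. ∎

The theorem holds for all $\omega,\kappa>0$. It needs neither strict convexity nor averaging of the iterates.

If $f$ is strictly convex, it also shows that (2) is sufficient for convergence to $x^*$, because $(x^*,\lambda^*-\omega b)$ is then a KKT pair of (Pen). With $N=1$, it gives global convergence for convex inequality constraints, which Ramirez and Lacoste-Julien left open, in our setting of decreasing steps and compact $X$.

**Unbounded noise.** If there is no luckiest batch, the ratchet keeps rising.

**Theorem 4 (The objective is overwhelmed).** *Run (S-OA) with $\nu=0$, uniformly bounded $e_t$, and $\hat g_t=g(x_t)+\xi_t$. Suppose the $\xi_t$ are identically distributed, independent of $\mathcal F_t$, centered and square-integrable, with every coordinate unbounded below. Then, for every $f$ and every $\omega>0$, almost surely:*

1. *If $m=1$ and $g$ is convex, then $\operatorname{dist}(x_t,\arg\min_Xg)\to0$.*
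2. *For any $m$ and $g$, if $x_t\to x_\infty$, then $-\nabla g(x_\infty)^\top\pi\in N_X(x_\infty)$ for some probability vector $\pi$.*

*Proof.* See Appendix B.4. ∎

Gaussian noise of any positive variance satisfies these assumptions.

### 4.3 Practical Implications

**Batch size.** When batches are drawn with replacement, the gap is the same for every fixed batch size. The batches must therefore grow, and we can say exactly how fast.

**Theorem 5 (Logarithmic threshold).** *Let $\nu=0$, and draw batches with replacement, with deterministic non-decreasing sizes $n_t$. The iterates of (S-OA) approach the solution set of (CMP) almost surely on every convex Slater problem if and only if $n_t/\log t\to\infty$.*

*Proof.* See Appendix B.4. ∎

At the threshold $n_t\sim(\log t)/r$, with $a=1$, regime (R2) applies. The method then believes the most favorable reweighting of the data within Kullback–Leibler distance $r$.

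**Paired differences.** A second remedy costs one extra constraint evaluation per step. Taking differences on a common sample is a standard device in variance reduction (Nguyen et al., 2017).

**Corollary 2 (Repair).** *With paired differences, the iterates approach the solution set of every convex Slater problem almost surely, for every $\omega>0$ and every batch size.*

*Proof.* Apply Theorem 3 in (R3), where $b=0$. ∎

**Constant step-sizes.** The ratchet also acts in finite time and under other primal optimizers.

**Proposition 1.** *Let $m=1$, $\nu=0$ and $\hat g_t=g(x_t)+\xi_t$, with i.i.d. centered $\xi_t$. Use a constant dual step $\eta$ and any primal rule such that $\mathbb E|\hat g_t|\le S$ and $\mathbb E|g(x_{t+1})-g(x_t)|\le M\eta$ for all $t$. Then, for $t\ge n\ge1$,*

$$\mathbb E\lambda_{t+1}\ge\omega\,\mathbb E\max_{1\le k\le n}(-\xi_k)-n\eta(S+\omega M).$$

*Proof.* Let $t-n\le k<t$. Dropping the projections after step $k$ and using $\lambda_{k+1}\ge0$ gives

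$$\lambda_{t+1}\ge\omega(\xi_t-\xi_k)-\sum_{j=t-n+1}^{t}\big(\eta|\hat g_j|+\omega|g(x_j)-g(x_{j-1})|\big).$$

Maximize over $k$ and take expectations. ∎

For Gaussian noise, fixed $S,M$ and $n=\lfloor1/\eta\rfloor$, the bound is $(1-o(1))\,\omega\sqrt{2\operatorname{Var}(\xi)\log(1/\eta)}$ as $\eta\to0$. It grows as the step-size shrinks.

### 4.4 When the Gap Varies: Limits of the Penalty Picture

Theorems 1 and 2 allow the gap to depend on $x$, but Theorem 3 does not. With a varying gap, convexity places no restriction on the mean dynamics.

**Proposition 2 (Arbitrary mean dynamics).** *Fix $X$, $\omega$, $\kappa$ and a $C^1$ vector field $v$ on $\mathbb R^d$. There is a problem in regime (R1), with strongly convex $f$, affine $g$ and no sample violated anywhere on $X$, whose mean trajectories are exactly the Lipschitz maps $(x,0)$ with $\dot x\in v(x)-N_X(x)$.*

*Proof.* See Appendix B.4. ∎

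Mean trajectories can thus be periodic or chaotic. We do not determine which of them the iterates follow.

## 5 A Worked Example

Return to $X=[-1,1]$, $f(x)=x^2/2$ and $G_{1,2}(x)=x-3\pm1$, with $e_t=0$. The solution is $0$. Let $\beta_r$ be the largest $\beta\in[0,1]$ such that

$$\tfrac{1+\beta}2\log(1+\beta)+\tfrac{1-\beta}2\log(1-\beta)\le r.$$

With batches drawn with replacement, Theorems 3 and 4 give the following limits.

| Sampling | Almost sure limit of $x_t$ |
|---|---|
| Any fixed batch size, any $\nu$ | $-\min\{\omega,1\}$ |
| $n_t\sim(\log t)/r$, with $a=1$ and $\nu=0$ | $-\min\{\omega\beta_r,1\}$ |
| $n_t/\log t\to\infty$, with $\nu=0$ | $0$ |
| Paired differences | $0$ |
| Gaussian noise in place of $\pm1$, with $\nu=0$ | $-1$ |

Replacing $3$ by any larger number leaves the table unchanged.

## 6 Conclusion

With exact constraint values, the placement of the projection does not affect which strictly complementary solutions are stable. With sampled values, it changes the problem being solved: dual optimistic ascent acquires a penalty set by the luckiest mini-batch. Vanishing steps and fixed smoothing leave this penalty in place. Super-logarithmic batches and paired differences remove it.

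Our limit theorems give no rates, and we have not measured the effect on neural networks. Adaptive primal optimizers, and constraint gradients that are correlated with the sampled constraint values, also remain to be analyzed.

# Appendix

## A Standard Results and Notation

### A.1 Standard Results

**(T1) Martingale convergence.** If $M_t$ are square-integrable martingale differences, then $\sum M_t$ converges almost surely on the event $\sum\mathbb E[\|M_t\|^2\mid\mathcal F_t]<\infty$.

**(T2) Robbins and Siegmund (1971).** Let $Y_t,\alpha_t,\beta_t\ge0$ be adapted, with $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1+\alpha_t)Y_t+\beta_t$. Then $Y_t$ has a finite limit almost surely on the event $\sum(\alpha_t+\beta_t)<\infty$.

**(T3) Method of types** (Cover and Thomas, 2006, §11.1). The empirical distribution of $n$ independent draws from $P$ takes at most $(n+1)^N$ values. Each such value $Q$ has probability between $(n+1)^{-N}e^{-n\mathrm{KL}(Q\|P)}$ and $e^{-n\mathrm{KL}(Q\|P)}$.

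**(T4) Skorokhod's lemma.** Let $A,\ell:\mathbb R\to\mathbb R^m$ be Lipschitz. Then $\ell\succeq0$ and $\dot\ell\in\dot A-N_{\mathbb R^m_+}(\ell)$ almost everywhere if and only if, for all $\sigma<\tau$,

$$\ell(\tau)=\max\Big\{\ell(\sigma)+A(\tau)-A(\sigma),\ \max_{s\in[\sigma,\tau]}\big(A(\tau)-A(s)\big)\Big\}.\tag{3}$$

### A.2 Notation and Basic Identities

The constant $C$ does not depend on $t$ and may change between lines. In all three regimes,

$$z_{t+1}=\max\{z_t+\gamma_t\Delta_t,\,-\omega\tilde g_t\},\qquad\lambda_{t+1}=z_{t+1}+\omega\tilde g_t,\qquad\Delta_t=\kappa g(x_t)+w_t,\tag{4}$$

where $\|\tilde g_t\|\le C$, $\mathbb E[w_t\mid\mathcal F_t]=0$ and $\|w_t\|\le C(1+\|z_t\|)$.

Indeed, in (R1) and (R2) we have $w_t=\kappa(\hat g_t-g(x_t))$. In (R3), $w_t$ contains the further term

$$\frac{\omega}{\gamma_t}\big[(g_{Q_t}-g)(x_t)-(g_{Q_t}-g)(x_{t-1})\big].$$

This term is conditionally centered. It obeys the bound because $\|x_t-x_{t-1}\|\le C\gamma_{t-1}(1+\|\lambda_t\|)$ and $\gamma_{t-1}\le2\gamma_t$.

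Let $S_{j,t}=\sum_{k=j}^{t-1}\gamma_k\Delta_k$. Induction on (4) gives, for $j<t$,

$$z_t=\max\Big\{z_j+S_{j,t},\ \max_{j\le k<t}\big(-\omega\tilde g_k+S_{k+1,t}\big)\Big\}.\tag{5}$$

Let $d_t=\nabla_x\mathcal L(x_t,\lambda_{t+1})+e_t$. Since $\Pi_X$ is non-expansive, every $y\in X$ satisfies

$$\tfrac12\|x_{t+1}-y\|^2\le\tfrac12\|x_t-y\|^2+\gamma_t\langle y-x_t,d_t\rangle+\tfrac12\gamma_t^2\|d_t\|^2.\tag{6}$$

The *window* $W_t(\delta)=\{k:\tau_t\le\tau_k\le\tau_t+\delta\}$ has at least $\delta/\gamma_t$ elements. For $t\ge1$ it lies in $[t,C_\delta t]$, because $\tau_k-\tau_t\ge\gamma_0\log\frac{k+1}{t+1}$.

For a continuous path $(x,\ell)$, write

$$A(\tau)=\kappa\int_0^\tau g(x(s))\,ds+\omega\underline g(x(\tau)),\qquad D=\nabla_x\mathcal L(x,\ell+\omega b(x)).$$

By (T4), the second line of (MD) is equivalent to (3). Moreover, if $u\in N_X(x(\tau))$, then $s\mapsto\langle u,x(s)\rangle$ is maximal at $\tau$, so $\langle u,\dot x(\tau)\rangle=0$ whenever the derivative exists. Mean trajectories therefore satisfy

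$$\langle D,\dot x\rangle=-\|\dot x\|^2\quad\text{almost everywhere.}\tag{7}$$

## B Proofs

### B.1 Multipliers and Noise

**Lemma 1 (Bounded multipliers).** *Fix $\bar x\in X$ and $\epsilon>0$, and let*

$$U=\{x\in X:g(x)+\nabla g(x)(\bar x-x)\prec-\epsilon\mathbf 1\}.$$

*Almost surely, if $x_t\in U$ for all large $t$, then $\sup_t\|\lambda_t\|<\infty$.*

*Proof.* Choose a constant $K\ge\omega\sup_t\|\tilde g_t\|_\infty$ and put $p_t=[z_t-K\mathbf 1]_+$. Since $\lambda_t\succeq0$, we have $z_t\succeq-K\mathbf 1$, and so $\|z_t-p_t\|_\infty\le K$. The second argument of the maximum in (4) never exceeds $K$. Hence

$$0\preceq p_{t+1}=[z_t+\gamma_t\Delta_t-K\mathbf 1]_+\preceq[p_t+\gamma_t\Delta_t]_+.$$

Also $\lambda_{t+1}=[z_t+\gamma_t\Delta_t+\omega\tilde g_t]_+$, which gives $\|\lambda_{t+1}-p_t\|\le C+C\gamma_t\|p_t\|$.

Let $y_t=(x_t-\bar x,\ p_t/\sqrt\kappa)$ and $v_t=(-d_t,\ \Delta_t/\sqrt\kappa)$. Then $\|y_{t+1}\|\le\|y_t+\gamma_tv_t\|$ and $\|v_t\|\le C(1+\|y_t\|)$. Furthermore,

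$$\mathbb E[\langle y_t,v_t\rangle\mid\mathcal F_t]\le p_t^\top\big(g(x_t)+\nabla g(x_t)(\bar x-x_t)\big)+C+C\gamma_t\|p_t\|.$$

If $x_t\in U$ and $t$ exceeds a deterministic $t_0$, the right side is at most $C-\epsilon\|p_t\|/2$. Since $X$ is bounded, this is negative whenever $\|y_t\|\ge R$, for a suitable constant $R$.

Let $\Phi(y)=[\|y\|-R]_+^2$, the squared distance to a ball. It is non-decreasing in $\|y\|$. Its gradient $2[1-R/\|y\|]_+\,y$ is $2$-Lipschitz and vanishes for $\|y\|\le R$. Thus, for $t>t_0$,

$$\mathbb E[\Phi(y_{t+1})\mid\mathcal F_t]\le(1+C\gamma_t^2)\Phi(y_t)+C\gamma_t^2+C(1+\|y_t\|)^2\,\mathbb 1\{x_t\notin U\}.$$

On the event in the statement, the last term is non-zero only finitely often. By (T2), $y_t$ is bounded there, and hence so is $\lambda_t$. ∎

**Lemma 2 (Averages and extremes).** *Almost surely on the event $\sup_t\|\lambda_t\|<\infty$, the following hold for every $i$ and every $\delta>0$.*

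*(a) The series $\sum\gamma_tw_t$, $\sum\gamma_te_t$ and $\sum\gamma_t(\tilde g_t-g(x_t))$ converge.*

*(b) $\liminf_t\big(\tilde g_{t,i}-\underline g_i(x_t)\big)\ge0$.*

*(c) $\limsup_t\min_{k\in W_t(\delta)}\big(\tilde g_{k,i}-\underline g_i(x_k)\big)\le0$.*

*Proof.* The first two series converge by (T1). In (R3) the remaining claims are trivial, because $\tilde g_t=g(x_t)=\underline g(x_t)$. In the other regimes,

$$\tilde g_t-g(x_t)=\big(\hat g_t-g(x_t)\big)-\tfrac\nu{1-\nu}(\tilde g_t-\tilde g_{t-1}).$$

Apply (T1) to the first term and Dirichlet's test to the second. This proves (a).

On our event, $\|x_k-x_t\|\le M|\tau_k-\tau_t|$ for a finite random $M$. All the functions $g_{Q,i}$ and $\underline g_i$ share a Lipschitz constant on $X$. The minimum in (c) is non-increasing in $\delta$, so it suffices to prove (c) with right side $CM\delta$ for all rational $\delta>0$.

**Regime (R1).** Since $x_{k+1}-x_k\to0$, for each fixed integer $p\ge1$ we have

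$$\tilde g_k=(1-\nu)\sum_{j=0}^{p-1}\nu^jg_{Q_{k-j}}(x_k)+O(\nu^p)+o(1)\qquad(k\to\infty).$$

Using $g_{Q,i}\ge\underline g_i$ for $Q\in\mathcal Q$ and letting $p\to\infty$ gives (b).

Fix $Q\in\mathcal Q$, and let $q>0$ be its probability. The probability that $W_t(\delta)$ contains no run of $p$ consecutive batches equal to $Q$ is at most $(1-q^p)^{\lfloor\delta/(p\gamma_t)\rfloor}$. This is summable in $t$. By Borel–Cantelli, every sufficiently late window contains such a run for every $Q\in\mathcal Q$.

Take $Q$ attaining $\underline g_i(x_t)$, and let $k$ be the end of its run. Then

$$\tilde g_{k,i}-\underline g_i(x_k)\le CM\delta+O(\nu^p)+o(1).$$

Letting $p\to\infty$ gives (c).

**Regime (R2).** Fix $\epsilon>0$. We have $n_t\to\infty$, and eventually $\log t\le n_t(r+\epsilon/3)$. By (T3), for large $t$,

$$\Pr\big(\mathrm{KL}(Q_t\|P)>r+\epsilon\big)\le e^{-n_t(r+2\epsilon/3)}\le t^{-(r+2\epsilon/3)/(r+\epsilon/3)}.$$

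This is summable. Since $\mathrm{KL}(\cdot\|P)$ is continuous on the simplex, $\operatorname{dist}(Q_t,\mathcal Q)\to0$ almost surely. This proves (b). If $r=0$, then $\mathcal Q=\{P\}$, and it also proves (c).

Now let $r>0$ and $a=1$. Fix $Q$ with $\mathrm{KL}(Q\|P)<r$, and choose empirical distributions $Q^{(k)}\to Q$ with denominators $n_k$. By (T3), there is $\rho<1$ such that $\Pr(Q_k=Q^{(k)})\ge k^{-\rho}$ for large $k$. The probability that $Q_k\neq Q^{(k)}$ throughout $W_t(\delta)$ is then at most $\exp(-ct^{1-\rho})$ for some $c>0$, which is summable.

Such $Q$ are dense in $\mathcal Q$, as one sees by mixing with $P$. Apply Borel–Cantelli to a finite $\epsilon$-net of them. For all large $t$, every point of $\mathcal Q$ is then within $2\epsilon$ of some $Q_k$ with $k\in W_t(\delta)$. Choosing the point that attains $\underline g_i(x_t)$ gives $\tilde g_{k,i}-\underline g_i(x_k)\le CM\delta+C\epsilon$. Let $\epsilon\to0$ along a sequence. ∎

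### B.2 Proof of Theorem 1

Fix an outcome for which $\lambda_t$ is bounded and Lemma 2 holds. Write $k_n(\tau)=k(\tau_{t_n}+\tau)$, $x^n(\tau)=x_{k_n(\tau)}$ and $z^n(\tau)=z_{k_n(\tau)}$.

Locally uniformly, $\|x^n(\tau)-x^n(\sigma)\|\le M|\tau-\sigma|+o(1)$. By Arzelà–Ascoli and a diagonal argument, we may pass to a subsequence along which $x^n$ converges locally uniformly to an $M$-Lipschitz map $x$, and $z^n(-j)$ converges for every $j\in\mathbb N$.

**The dual limit.** By Lemma 2(a),

$$S_{k_n(\sigma),k_n(\tau)}\to I(\sigma,\tau):=\kappa\int_\sigma^\tau g(x(s))\,ds$$

locally uniformly in $\sigma\le\tau$. Fix $\sigma<\tau$, and use (5) with $j=k_n(\sigma)$ and $t=k_n(\tau)$. We claim that the inner maximum converges to

$$\max_{s\in[\sigma,\tau]}\big(-\omega\underline g(x(s))+I(s,\tau)\big).$$

Lemma 2(b) gives the upper bound. For the lower bound, fix a coordinate and $s\in[\sigma,\tau)$. Apply Lemma 2(c) to $W_{k_n(s)}(\delta)$ with $\delta<\tau-s$, and then let $\delta\to0$. The endpoint $s=\tau$ follows by continuity.

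Taking $\sigma$ to be a negative integer below $\tau$ now shows that $z^n(\tau)$ has a limit $z(\tau)$ for every $\tau$. We may therefore pass to the limit in (5) for all $\sigma<\tau$. In terms of $\ell=z+\omega\underline g(x)$, the resulting identity is exactly (3).

Choosing $s=\tau$ in (3) gives $\ell\succeq0$. Since $A$ is Lipschitz, (3) then shows that $\ell$ is Lipschitz. It is bounded because $z_t$ is. By (T4), the second line of (MD) holds.

**The primal limit.** By (4),

$$d_k=\nabla_x\mathcal L\big(x_k,z_k+\omega g(x_k)\big)+\nabla g(x_k)^\top\big[\omega(\tilde g_k-g(x_k))+(z_{k+1}-z_k)\big]+e_k.$$

Call a bounded sequence $(u_k)$ *negligible* if $\sum\gamma_ku_k$ converges. The step functions $u_{k_n(\cdot)}$ are then uniformly bounded, and their integrals over every bounded interval tend to zero. Hence they converge weakly to zero in $L^2$ of every bounded interval.

The sequences $e_k$ and $\tilde g_k-g(x_k)$ are negligible by Lemma 2(a), and $z_{k+1}-z_k$ is negligible by Dirichlet's test. Also, $\nabla g(x^n)$ converges locally uniformly, and $z^n$ converges pointwise and boundedly. So $d_{k_n(\cdot)}$ converges weakly to $\nabla_x\mathcal L(x,z+\omega g(x))=D$.

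Summing (6) and passing to the limit gives

$$\tfrac12\|x(\tau)-y\|^2-\tfrac12\|x(\sigma)-y\|^2\le\int_\sigma^\tau\langle y-x(s),D(s)\rangle\,ds\qquad(y\in X).$$

The function $D$ is continuous. Wherever $x$ is differentiable, we therefore have $\langle\dot x+D,\,y-x\rangle\ge0$ for all $y\in X$. This is the first line of (MD). ∎

### B.3 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The sets $U$ of Lemma 1 are open in $X$. Countably many of them cover the regular points: take $\epsilon$ rational and $\bar x$ in a countable dense subset of $X$. So, almost surely, convergence to a regular point implies bounded multipliers. Theorem 1 then provides a mean trajectory with $x\equiv x_\infty$.

If $g_i(x_\infty)>0$, then (3) makes $\ell_i$ unbounded, which is impossible. If $g_i(x_\infty)<0$, letting $\sigma\to-\infty$ in (3) gives $\ell_i\equiv0$. Finally, the first line of (MD) with $\dot x=0$ is the stationarity condition of (Pen). ∎

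**Proof of Theorem 3.** By convexity, $g(x)+\nabla g(x)(\bar x-x)\preceq g(\bar x)\prec0$ for all $x\in X$, where $\bar x$ is the Slater point. Lemma 1 applies with $U=X$, so the iterates are bounded almost surely. By Theorem 1, every limit point of $(x_t,\ell_t)$ is the value at time $0$ of a mean trajectory. It remains to show that every mean trajectory is a constant KKT pair.

**Step 1: a Lyapunov function.** Let $\theta=\omega b$. Let $(x^\circ,\ell^\circ)$ be any KKT pair of (Pen); one exists by compactness and Slater's condition. Define

$$V=\tfrac12\|x-x^\circ\|^2+\tfrac1{2\kappa}\|\ell-\ell^\circ\|^2+\tfrac\omega\kappa\big[\mathcal L(x,\theta+\ell^\circ)-\mathcal L(x^\circ,\theta+\ell^\circ)\big].$$

The bracket is non-negative, by the saddle inequalities

$$\mathcal L(x^\circ,\theta+\ell)\le\mathcal L(x^\circ,\theta+\ell^\circ)\le\mathcal L(x,\theta+\ell^\circ).$$

Because $b$ is constant, $\frac d{d\tau}\underline g(x)=\nabla g(x)\dot x$. From (MD) and convexity, almost everywhere,

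$$\begin{aligned}
\langle x-x^\circ,\dot x\rangle&\le\langle x^\circ-x,D\rangle\le\mathcal L(x^\circ,\theta+\ell)-\mathcal L(x,\theta+\ell),\\
\tfrac1\kappa\langle\ell-\ell^\circ,\dot\ell\rangle&\le(\ell-\ell^\circ)^\top g(x)+\tfrac\omega\kappa(\ell-\ell^\circ)^\top\nabla g(x)\dot x.
\end{aligned}$$

The last term of $V$ has derivative $\frac\omega\kappa\langle\nabla_x\mathcal L(x,\theta+\ell^\circ),\dot x\rangle$. Adding the three contributions and using (7) gives

$$\dot V\le\mathcal L(x^\circ,\theta+\ell)-\mathcal L(x,\theta+\ell^\circ)+\tfrac\omega\kappa\langle D,\dot x\rangle\le-\tfrac\omega\kappa\|\dot x\|^2.$$

Since $V$ is bounded on $\mathbb R$, we obtain $\int_{\mathbb R}\|\dot x\|^2<\infty$.

**Step 2: a KKT pair in the distant past.** Choose times $\sigma_n\to-\infty$ at which (MD) holds, such that $\dot x(\sigma_n)\to0$ and $(x,\ell)(\sigma_n)\to(x',\ell')$. The normal cone has a closed graph, so $-\nabla_x\mathcal L(x',\theta+\ell')\in N_X(x')$.

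Fix $T>0$. By Cauchy–Schwarz, $x(\sigma_n+s)\to x'$ uniformly for $|s|\le T$. Hence $A(\sigma_n+s)-A(\sigma_n)\to\kappa s\,g(x')$ uniformly there. Let $\Lambda=\sup_\tau\|\ell(\tau)\|$. Applying (3) on $[\sigma_n-T,\sigma_n]$ gives

$$\kappa Tg_i(x')\le\ell_i'\le\max\{\Lambda+\kappa Tg_i(x'),\,0\}.$$

Let $T\to\infty$. The left inequality gives $g_i(x')\le0$. The right one gives $\ell'_i=0$ whenever $g_i(x')<0$. Thus $(x',\ell')$ is a KKT pair.

**Step 3: conclusion.** Apply Step 1 with $(x^\circ,\ell^\circ)=(x',\ell')$. Then $V$ is non-negative and non-increasing, and $V(\sigma_n)\to0$ as $\sigma_n\to-\infty$. So $V\equiv0$, and the trajectory equals $(x',\ell')$ at all times. ∎

### B.4 Further Proofs

**Proof of Theorem 4.** Identities (4) and (5) hold with $\tilde g_t=\hat g_t$ and $w_t=\kappa\xi_t$. Almost surely, $\sum\gamma_t\xi_t$ converges and $\sum\gamma_t^2\|\xi_t\|^2<\infty$.

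**The multipliers diverge slowly.** Fix $i$ and an integer $K$. We have $\Pr(\xi_{k,i}\le-K)>0$. As in Lemma 2, almost surely every late window $W_j(1)$ contains an index $k$ with $\xi_{k,i}\le-K$.

Every large $t$ is therefore preceded by such a $k$ with $\tau_t-\tau_k\le3$. By (5), $\liminf_tz_{t,i}\ge\omega K-C$, where $C$ does not depend on $K$. Hence $z_{t,i}\to\infty$.

Formula (5) also gives $\|z_t\|=O(1+\tau_t+\max_{k<t}\|\xi_k\|)$. We have $\gamma_t\tau_t\to0$ because $a>1/2$. We have $\gamma_t\max_{k<t}\|\xi_k\|\to0$ because $\gamma_k\xi_k\to0$ and $\gamma_t\downarrow0$. So $\alpha_t=\gamma_t\|z_{t+1}\|_1$ satisfies

$$\alpha_t\to0,\qquad\gamma_t=o(\alpha_t),\qquad\textstyle\sum\alpha_t=\infty.$$

For large $t$, $\pi_t=z_{t+1}/\|z_{t+1}\|_1$ is a probability vector, and

$$\gamma_td_t=\alpha_t\nabla g(x_t)^\top\pi_t+\omega\gamma_t\nabla g(x_t)^\top\xi_t+O(\gamma_t).$$

Let $y_t\in X$ be $\mathcal F_t$-measurable. Inequality (6) becomes

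$$\tfrac12\|x_{t+1}-y_t\|^2\le\tfrac12\|x_t-y_t\|^2+\alpha_t\big[\pi_t^\top\nabla g(x_t)(y_t-x_t)+o(1)\big]+\rho_t,\tag{8}$$

where $\rho_t=\omega\gamma_t\xi_t^\top\nabla g(x_t)(y_t-x_t)+C\gamma_t^2\|\xi_t\|^2$. By (T1), $\sum\rho_t$ converges almost surely.

**Part 1.** Let $y_t$ be the projection of $x_t$ onto $\arg\min_Xg$, and put

$$E_t=\tfrac12\|x_t-y_t\|^2+\sum_{k\ge t}\rho_k.$$

By (8) and convexity, $E_{t+1}\le E_t-\alpha_t\big(g(x_t)-\min_Xg-o(1)\big)$.

Fix $\epsilon>0$. By compactness there is $c>0$ such that, for large $t$, $E_t\ge\epsilon$ implies $E_{t+1}\le E_t-c\alpha_t$, while $E_t<\epsilon$ implies $E_{t+1}<2\epsilon$. Since $\sum\alpha_t=\infty$, we have $E_t<2\epsilon$ for all large $t$. The tails of $\sum\rho_k$ vanish, so $\|x_t-y_t\|\to0$.

**Part 2.** Suppose $x_t\to x_\infty$. Let $\pi$ be a limit point of the $\alpha_t$-weighted running averages of $\pi_t$. Take $y_t=y$ in a countable dense subset of $X$. Sum (8) and divide by the partial sums of $\alpha_t$. In the limit, $\pi^\top\nabla g(x_\infty)(y-x_\infty)\ge0$. By density this holds for all $y\in X$. ∎

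**Proof of Theorem 5.** Sufficiency is Theorem 3 in regime (R2) with $r=0$.

For necessity, suppose that $n_T\le K\log T$ for some $K\ge1$ and infinitely many $T$. Use the problem of §5. There $\hat g_t=x_t-3+\xi_t$, where $\xi_t$ is the mean of $n_t$ independent random signs. Let $\epsilon=1/(2K)$.

We have $\xi_t\le-\epsilon$ if the first $\lceil\epsilon n_t\rceil$ signs are negative and the others have a non-positive sum. For such a $T$ and all $t\le T$, this gives

$$\Pr(\xi_t\le-\epsilon)\ge\tfrac14\,2^{-\epsilon n_t}\ge\tfrac14T^{-1/2}.$$

Hence $\sum_t\Pr(\xi_t\le-\epsilon)=\infty$. By independence, $\xi_t\le-\epsilon$ infinitely often, almost surely. Also $\sum\gamma_t\xi_t$ converges almost surely.

Suppose that $x_t\to0$ on such an outcome, and let $t\to\infty$ along the times with $\xi_t\le-\epsilon$. By (1), $z_{t+1}\ge3\omega+\omega\epsilon-o(1)$. Since $\hat g_k\ge-5$, we also have $z_{k+1}\ge z_k-5\kappa\gamma_k$ for every $k$. With $\delta=\omega\epsilon/(10\kappa)$, it follows uniformly over $k\in W_t(\delta)$ that

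$$\lambda_{k+1}=z_{k+1}+\omega(x_k-3+\xi_k)\ge\tfrac12\omega\epsilon+\omega\xi_k-o(1).$$

The primal projection is eventually inactive, so $x_k-x_{k+1}=\gamma_k(x_k+\lambda_{k+1})$. Sum this over $W_t(\delta)$. The left side tends to zero, while the right side is at least $\omega\epsilon\delta/2-o(1)$. This contradiction shows that $\Pr(x_t\to0)=0$. ∎

**Proof of Proposition 2.** Take $m=d$, $N=2$ and batches of size one. Choose $B$ so that

$$\beta(x)=B\mathbf 1-\frac{x+v(x)}\omega\succeq0\quad\text{on }X.$$

Set

$$f(x)=\tfrac12\|x\|^2-\omega B\,\mathbf 1^\top x,\qquad G_{1,2}(x)=x-K\mathbf 1\pm\beta(x).$$

For large $K$, both samples are negative throughout $X$. We have $g(x)=x-K\mathbf 1$ and $b=\beta$, so $D=\ell-v(x)$.

Consider a mean trajectory. Since $g\prec0$ on $X$, letting $\sigma\to-\infty$ in (3) gives

$$\ell_i\le\omega\big(\max_X\underline g_i-\min_X\underline g_i\big).$$

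This bound does not depend on $K$. By (7), $\|\dot x\|\le\|D\|$, so $\frac d{d\tau}\underline g(x)$ is also bounded independently of $K$. For large $K$ we thus have $\dot A\preceq-\mathbf 1$. Letting $\sigma\to-\infty$ in (3) again gives $\ell\equiv0$, and hence $\dot x\in v(x)-N_X(x)$.

Conversely, any Lipschitz solution of this inclusion satisfies $\|\dot x\|\le\max_X\|v\|$, by the argument for (7). For large $K$ it has $\dot A\preceq0$, so $(x,0)$ satisfies (MD). ∎
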